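# The Price of a Common Worst-Case Distribution in Confidence Bounds of Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Luo (2023) bound many risk measures by maximizing them over one confidence set, on which a single distribution attains every maximum. We determine how far this framework can be improved, including the leading constants. A scheme using $n$ samples has *effective sample size* at least $m$ if, for every risk measure and every distribution, its median is no larger than that of any valid bound using $m$ samples. Let $z$ be the normal quantile of the confidence level. The best effective sample size of any confidence set is $(1+o(1))z^2n/\log n$. If one distribution must attain all the maxima, it is $(1+o(1))z^2n/(\log n\log\log n)$. The supremum and Wasserstein balls achieve only $O(\sqrt n)$. Our lower bounds cover arbitrary data-dependent and randomized procedures, and they hold already for spectral risk measures or for certainty equivalents. The matching schemes are valid at every sample size and need no property of the risk measure except monotonicity.

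## 1. Introduction

In finance and medicine, a loss distribution is often summarized by a risk measure that reflects an attitude towards bad outcomes. Examples are the conditional value at risk (CVaR), spectral risk measures (SRM), distortion risk measures (DRM) and certainty equivalents (CE). When only samples are available, a decision has to rest on a confidence bound for this summary.

Liang and Luo (2023) obtain such bounds by maximizing the risk measure over a supremum or Wasserstein ball around the empirical distribution function (EDF). Their method has two attractive features. One confidence set serves every risk measure, so the measure may be chosen after seeing the data. Moreover, the maximizer is common to the measures, so the output is a single transformed EDF.

Their bounds are the tightest that follow from the chosen ball. This leaves open whether a better confidence set could compete with bounds designed for one risk measure at a time. We show that each of the two features has an unavoidable cost, and we compute both costs. Our contributions are the following.

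**(1)** We prove that any simultaneously valid family of bounds loses a factor $(1-o(1))\log n/z^2$ in sample size, for some risk measure and some distribution. With a common maximizer the factor is $(1-o(1))\log n\log\log n/z^2$. A confidence band incurs the second loss even for the mean.

**(2)** We prove that both factors are attained by reweighting the order statistics. The guarantee holds for every monotone functional, at every bounded distribution, against every valid competitor. It requires no continuity, convexity or Lipschitz constant.

**(3)** We show that the supremum and Wasserstein balls lose a factor of order at least $\sqrt n$. Shifting the EDF on the arcsine scale gives an asymptotically optimal common maximizer at the same computational cost.

### 1.1 Related Work

**Confidence bounds of risk measures.** Evaluating a functional at the edge of a confidence band goes back to Anderson (1969). The method is applied to risk measures by Thomas and Learned-Miller (2019), Chandak et al. (2021), Snell et al. (2023) and Liang and Luo (2023). Kania (2026) gives confidence radii that are uniform over spectral families, with lower bounds that do not match in general. For the mean alone, Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency. Our benchmark follows the testing view of Donoho and Liu (1991) and the local benchmark of Cai et al. (2013).

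**Confidence bands and reweighting.** Bands that narrow in the tails are studied by Berk and Jones (1979), Owen (1995), Jager and Wellner (2007) and Dümbgen and Wellner (2014). Our arcsine band is essentially the Hellinger member of the Jager–Wellner family, whose $\log\log n$ critical value is known. For one smooth functional, divergence balls of radius of order $1/n$ suffice asymptotically (Duchi et al., 2021).

The closest construction is that of Coppens and Patrinos (2023). They maximize an expectation over reweightings of the order statistics and the upper endpoint, and calibrate the weights by simulation and isotonic regression. Our second scheme and its validity proof are an instance of their method. The new results here are the comparison with all valid bounds and the matching lower bounds over all procedures.

**Simultaneous inference.** In Gaussian models, the cost of covering a cone of contrasts is classical (Scheffé, 1953; Marcus and Peritz, 1976). The gap between a standard deviation and $\int\sqrt{F(1-F)}$ appears in del Barrio et al. (1999), and a related logarithmic loss for threshold tests appears in Pensia et al. (2024). One step of our upper bound is a second-moment calculation similar to those used for sample amplification (Axelrod et al., 2020).

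Section 2 fixes notation, and Section 3 states the main theorem. Section 4 gives the optimal schemes, Section 5 gives the lower bounds, and Section 6 concludes. Longer proofs are in the appendices.

## 2. Preliminaries

We rescale losses to $[0,1]$ and write $\mathscr D$ for the CDFs on this interval, identified with their laws. Fix $\delta\in(0,1/2)$ and put
$$z=\Phi^{-1}(1-\delta),\qquad L=\log n,\qquad N=n+1,$$
where $\Phi$ is the standard normal CDF. All limits are as $n\to\infty$. The median of a statistic is $\operatorname{med}_F U=\inf\{t:\mathbb P_F(U\le t)\ge1/2\}$.

**Samples.** We represent i.i.d. samples from $F$ as $X_i=q(\xi_i)$. Here the $\xi_i$ are uniform, $q=F^{-1}$ on $(0,1)$, $q(0)=0$ and $q(1)=1$. The EDFs of the $X_i$ and the $\xi_i$ are $F_n$ and $\Xi_n$. Set $\xi_{(0)}=0$ and $\xi_{(N)}=X_{(N)}=1$. For a probability vector $w\in\mathbb R^N$, let $F_w$ put mass $w_i$ at the order statistic $X_{(i)}$.

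**Fact 1 (DKW inequality; Massart, 1990).** For $t>0$, $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$.

**Isotonic regression.** For a vector $y$, let $y^\uparrow$ be its Euclidean projection onto the nondecreasing vectors. The partial sums of $y^\uparrow$ form the greatest convex minorant of the partial sums of $y$.

**Fact 2 (Abramson and Pitman, 2011, Theorem 1).** Consider a $K$-step random walk with i.i.d. continuous increments. The face lengths of its convex minorant are distributed as the cycle lengths of a uniform permutation of $K$ elements. Given the lengths, the unordered face increments are distributed as independent sums of the corresponding numbers of steps.

**Risk measures.** Write $F\preceq G$ if $F(x)\ge G(x)$ for all $x$. A *risk measure* is any $T:\mathscr D\to\mathbb R$ with $T(F)\le T(G)$ whenever $F\preceq G$. Two subclasses are used in the lower bounds.

- SRM: $T(F)=\int_0^1\phi(u)F^{-1}(u)\,du$, where $\phi$ is a nondecreasing probability density. Every SRM is a DRM with a concave distortion.
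- CE: $T(F)=v^{-1}(\int v\,dF)$, where $v$ is continuous, convex and strictly increasing.

Statistics are assumed measurable. For irregular $T$, statements about our two schemes may be read with inner probability.

## 3. Effective Sample Size Framework

### 3.1 Tailored Bounds

A *tailored bound* for $T$ with $m$ samples is a possibly randomized statistic $U$ such that
$$\mathbb P_G\big(T(G)\le U\big)\ge1-\delta\qquad\text{for all }G\in\mathscr D.$$
It may be designed to be small at one particular distribution. The only property we use is the following consequence of validity:
$$\mathbb P_G(U\le t)>\delta\quad\Longrightarrow\quad T(G)\le t.\tag{1}$$

### 3.2 Distribution Optimization Schemes

Let $\mathcal R$ be a class of risk measures. A *scheme* for $\mathcal R$ is a possibly randomized family $(\hat U_T)_{T\in\mathcal R}$, computed from $n$ samples, such that
$$\mathbb P_F\big(T(F)\le\hat U_T\text{ for all }T\in\mathcal R\big)\ge1-\delta\qquad\text{for all }F\in\mathscr D.$$
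Maximizing over any confidence set gives a scheme. A scheme has a *common solution* if $\hat U_T=T(\hat G)$ for one data-dependent $\hat G\in\mathscr D$.

The *effective sample size* of a scheme is the supremum of the $m$ for which
$$\operatorname{med}_F\hat U_T\le\operatorname{med}_F U\tag{2}$$
holds for all $T\in\mathcal R$, all $F\in\mathscr D$ and all tailored bounds $U$ for $T$ with $m$ samples. A tailored bound can discard samples, so (2) for $m$ implies (2) for smaller values.

**Proposition 3.1.** If $\mathcal R$ contains the mean, maximizing over a supremum or Wasserstein ball of radius $c\in(0,1)$ has effective sample size at most $\log(1/\delta)/c$. For the radii of Liang and Luo (2023), this is $O(\sqrt n)$.

*Proof.* Let $F$ be the point mass at zero. Both balls give the bound $c$ for the mean. Let $U=1-\delta^{1/m}$ if all $m$ samples are zero, and $U=1$ otherwise. A law with mean above $1-\delta^{1/m}$ gives zero a mass below $\delta^{1/m}$, so $U$ is valid. Under $F$ we have $U<\log(1/\delta)/m$, so (2) fails for $m\ge\log(1/\delta)/c$. ∎

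### 3.3 The Optimal Effective Sample Sizes

Let $m_{\rm set}(n)$ be the supremum of the effective sample size over all schemes for $\mathcal R$. Let $m_{\rm sol}(n)$ be the supremum over schemes with a common solution.

**Theorem 3.2.** Let $\mathcal R$ be any class of risk measures that contains all SRMs or all CEs. Then
$$m_{\rm set}(n)=(1+o(1))\frac{z^2n}{\log n},\qquad m_{\rm sol}(n)=(1+o(1))\frac{z^2n}{\log n\,\log\log n}.$$

The theorem follows from Theorems 4.1, 4.2, 5.1 and 5.2. In particular, covering every monotone functional costs asymptotically no more than covering the SRMs.

## 4. Closed-form Schemes

Let $\alpha(u)=\arcsin\sqrt u$ and $\gamma_r(u)=\sin^2\big((\alpha(u)-r)_+\big)$. Define the *arcsine operator* by
$$(\mathbf A_rF)(x)=\gamma_r(F(x))\quad(x<1),\qquad(\mathbf A_rF)(1)=1.$$
Let $r_n$ be the $(1-\delta)$-quantile of $\max_{i\le n}\{\alpha(i/n)-\alpha(\xi_{(i)})\}$. It depends only on $n$ and $\delta$.

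**Theorem 4.1.** For every $n$, the bounds $T(\mathbf A_{r_n}F_n)$ form a scheme for all risk measures. Its effective sample size is at least $(1-o(1))z^2n/(L\log L)$.

For the second scheme, let $s_i=\xi_{(i)}-\xi_{(i-1)}$, $i\le N$, be the uniform spacings. Let $c_n$ and $d_n$ be the $(1-\delta/2)$-quantiles of $\|Ns^\uparrow-\mathbf 1\|_2^2$ and $\|Ns^\uparrow-\mathbf 1\|_4^4$. Define
$$\mathcal W_n^*=\Big\{w\ge0:\ \sum_iw_i=1,\ \ \|Nw-\mathbf 1\|_2^2\le c_n,\ \ \|Nw-\mathbf 1\|_4^4\le d_n\Big\}.$$
The quadratic constraint is a $\chi^2$ ball of radius $(1+o(1))L/n$. The quartic constraint prevents that budget from being spent on a few points.

**Theorem 4.2.** For every $n$, the bounds $\sup_{w\in\mathcal W_n^*}T(F_w)$ form a scheme for all risk measures. Its effective sample size is at least $(1-o(1))z^2n/L$.

Both theorems rest on one comparison principle.

**Proposition 4.3.** Let $L\le\kappa_n=o(n)$. Let $\mathcal W_n$ be deterministic sets of probability vectors such that
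$$\sup_{w\in\mathcal W_n}\|Nw-\mathbf 1\|_2^2\le(1+o(1))\kappa_n,\qquad\sup_{w\in\mathcal W_n}\|Nw-\mathbf 1\|_3^3=o(\kappa_n).\tag{3}$$
Fix $\varepsilon\in(0,1)$ and let $m=\lfloor(1-\varepsilon)z^2n/\kappa_n\rfloor$. Then
$$\mathbb P_F\Big(\sup_{w\in\mathcal W_n}T(F_w)\le\operatorname{med}_FU\Big)\to1,$$
uniformly over $F\in\mathscr D$, risk measures $T$, and tailored bounds $U$ for $T$ with $m$ samples.

The proof constructs, for each $w$, a law $G\succeq F_w$ that the competitor fails to rule out. Monotonicity and (1) then bound $T(F_w)$. The arcsine operator also has a nonasymptotic guarantee, with a worse constant.

**Proposition 4.4.** If $r_n<\pi/4$, the scheme of Theorem 4.1 satisfies (2) whenever
$$4m\,r_n^2\log(2/r_n)<1-\rho_\delta,\qquad\rho_\delta=\big(\sqrt\delta+\sqrt{1-\delta}\big)/\sqrt2 .$$

The four proofs are in Appendix B.

**Computation.** Given $r_n$, the arcsine operator needs one sort and one linear pass. For an SRM, a concave DRM or a CE, the second scheme is a convex program in $N$ variables.

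**Remark 4.5.** Lower confidence bounds with the same guarantees follow by applying the schemes to the samples $1-X_i$ and the risk measure $X\mapsto-T(1-X)$.

## 5. Limits on the Improvement of Confidence Bounds

### 5.1 Arbitrary Confidence Sets

**Theorem 5.1.** Every scheme for the SRMs, and every scheme for the CEs, has effective sample size at most $(1+o(1))z^2n/L$. The $o(1)$ term is uniform over schemes.

The competitor in the proof is a normal-approximation bound, inflated slightly so that it is valid. It depends on the risk measure but not on the unknown parameter of the hard instance.

### 5.2 Common Solutions

**Theorem 5.2.** The following hold uniformly over procedures.

(a) Every scheme with a common solution for the SRMs, or for the CEs, has effective sample size at most $(1+o(1))z^2n/(L\log L)$.

(b) Suppose $\mathbb P_F(F\preceq\hat G)\ge1-\delta$ for all $F$. Then the same limit applies even if (2) is required only for the mean.

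Both theorems are proved in Appendix C.

**Remark 5.3.** A common solution for all risk measures cannot avoid this loss by giving up simultaneous coverage. The functional $T_F(G)=\inf_{0<u<1}\{G^{-1}(u)-F^{-1}(u)\}$ is monotone and translation invariant. We have $T_F(\hat G)\ge T_F(F)$ exactly when $F\preceq\hat G$. Validity for each risk measure separately therefore implies the hypothesis of (b).

### 5.3 Illustrating Example: The Mean

The following informal calculation explains the constant and is not used in the proofs. Before rescaling to $[0,1]$, take a symmetric law with both tails equal to $x^{-2}$, truncated at $\pm\sqrt n$. Its variance is $\sigma^2\approx2L$, while $\int\sqrt{F(1-F)}\,dx\approx L$.

A band must cover order $L$ nearly independent tail levels. At most levels it therefore needs a margin of $\sqrt{2\log L}$ standard errors. A common solution pays all these margins at once, which raises the mean by about
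$$L\sqrt{2\log L/n}\approx\sigma\sqrt{L\log L/n}.$$
A tailored bound adds $z\sigma/\sqrt m$. The two agree at $m=z^2n/(L\log L)$.

## 6. Conclusion

Relative to tailored bounds, one confidence set for all risk measures costs a factor $\log n/z^2$ in sample size. One worst-case distribution costs a further factor $\log\log n$. Both factors are asymptotically exact.

These are worst-case factors over pairs of risk measure and distribution, and a particular pair may lose much less. The constants concern fixed $\delta$, and the error terms in our proofs decay slowly, so the theorem does not rank the schemes at moderate $n$. We leave open the exact cost when $\delta$ decreases with $n$, which is the regime relevant to bandits.

## Appendix A. Auxiliary Results

**The logit grid.** Put $h=L^{-1/2}$. Given $\ell\sim L$, let $u_1<\dots<u_k$ be the points with $\log\frac{u}{1-u}\in h\mathbb Z\cap[-\ell,\ell]$. Set $u_0=0$ and $u_{k+1}=1$. The cells $I_j=(u_j,u_{j+1}]$, $0\le j\le k$, have lengths $p_j$. We call $I_0$ and $I_k$ outer cells and the others inner cells. Directly from the definition,
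$$k\sim2L/h=2L^{3/2},\qquad p_0=p_k\sim e^{-\ell},\qquad p_j=(1+O(h))\,h\,u(1-u),\tag{4}$$
where the last estimate is uniform over inner cells $I_j$ and $u\in I_j$. Hence $p_{\min}=\min_jp_j\sim he^{-\ell}$.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. A *test* is a measurable $\varphi:[0,1]^m\to[0,1]$. We write $H^m\varphi$ for its mean under $m$ independent draws from $H$, and $\int\varphi$ for its mean under uniform draws.

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_K$ be i.i.d. with a fixed continuous law of mean zero, variance one and finite fourth moment. As $K\to\infty$, we have $\|\zeta^\uparrow\|_2^2/\log K\to1$ in probability and $\mathbb E\|\zeta^\uparrow\|_4^4=O(1)$.

*Proof.* A face of length $j$ and increment $S$ contributes $S^2/j$ to the first quantity and $S^4/j^3$ to the second. By Fact 2, given the lengths, the terms $S^2/j$ are independent with mean one and bounded variance. The number of cycles of a uniform permutation has mean $\log K+O(1)$ and variance $O(\log K)$. Chebyshev's inequality gives the first claim.

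The expected number of cycles of length $j$ is $1/j$, and a sum of $j$ steps has fourth moment $O(j^2)$. The second quantity therefore has mean $O(\sum_jj^{-2})$. ∎

**Lemma A.2.** Let $m\to\infty$. Let $1+g_m$ be probability densities on $[0,1]$ with $\limsup m\int g_m^2\le\lambda^2$ and $m\int|g_m|^3\to0$, where $\lambda\ge0$. If tests $\varphi_m$ satisfy $\liminf\int\varphi_m\ge1/2$, then
$$\liminf\ \mathbb E\Big[\varphi_m(\xi_1,\dots,\xi_m)\prod_{i\le m}(1+g_m(\xi_i))\Big]\ge\Phi(-\lambda).$$

*Proof.* It suffices to consider subsequences on which $m\int g_m^2\to\sigma^2$ with $0\le\sigma\le\lambda$. The central limit theorem gives $\sum_ig_m(\xi_i)\Rightarrow\mathcal N(0,\sigma^2)$. Markov's inequality gives $\sum_i|g_m(\xi_i)|^3\to0$ in probability. Truncating at $|g_m|\le1$ and applying Chebyshev's inequality gives $\sum_ig_m(\xi_i)^2\to\sigma^2$ in probability. The product therefore converges in law to $e^{\sigma\zeta-\sigma^2/2}$, with $\zeta$ standard normal.

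The expectation in the lemma is at least the integral of the product's quantile function over $[0,\int\varphi_m]$. By Fatou's lemma, its lower limit is at least $\mathbb E[e^{\sigma\zeta-\sigma^2/2};\zeta\le0]=\Phi(-\sigma)$. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 A Dominating Surrogate for the EDF

An arbitrary test can tell the EDF from the true law by looking for repeated values. We replace the EDF by a stochastically larger law that no fixed test detects.

**Lemma B.1.** Let $m=O(n/L)$. There are numbers $\epsilon_n\to0$ and a CDF $H\in\mathscr D$, computed from $\xi_1,\dots,\xi_n$, with the following properties.

1. With probability at least $1-\epsilon_n$, we have $H(u)\le\frac nN\Xi_n(u)$ for all $u<1$.
2. For every fixed test $\varphi$, we have $\mathbb P\big(|H^m\varphi-\int\varphi|>\epsilon_n\big)\le\epsilon_n$.

*Proof.* Use the grid with $\ell=L-\frac34\log L$, so that $np_0\sim L^{3/4}$ and $np_{\min}\sim L^{1/4}$. Let $n_j$ count the samples in $I_j$. Let $\tilde H$ be the histogram CDF, whose density $1+f$ equals $n_j/(np_j)$ on $I_j$. Define
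$$E=\{\|f\|_\infty\le1/2,\ \ \|f\|^2\le L^{7/4}/n\}.$$
By Chernoff's bound, the first condition fails with probability at most $2(k+1)e^{-np_{\min}/12}\to0$. Also $\mathbb E\|f\|^2=k/n$. Hence $\mathbb P(E)\to1$.

*Step 1: a fixed test does not detect the histogram.* For $M\in\{m,2m\}$, let $Q_M=\mathbb E[\tilde H^M\mid E]$. Let $(f^\circ,E^\circ)$ be an independent copy of $(f,E)$. The $\chi^2$ divergence of $Q_M$ from the uniform law satisfies
$$1+\chi^2=\mathbb E\big[(1+\langle f,f^\circ\rangle)^M\mid E\cap E^\circ\big]\le\mathbb P(E)^{-1}\,\mathbb E\big[e^{M\langle f,f^\circ\rangle}\mid E^\circ\big].$$
Here $\langle f,f^\circ\rangle=\frac1n\sum_if^\circ(\xi_i)$ and $\int f^\circ=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $E^\circ$ we have
$$\mathbb E\big[e^{M\langle f,f^\circ\rangle}\mid f^\circ\big]\le\exp(M^2\|f^\circ\|^2/n)\le\exp(O(L^{-1/4})).$$
Thus $Q_m$ and $Q_{2m}$ are within $o(1)$ of uniform in total variation. Apply this to $\varphi$ and $\varphi\otimes\varphi$. Given $E$, the variable $\tilde H^m\varphi$ has mean $\int\varphi+o(1)$ and variance $o(1)$, uniformly in $\varphi$.

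*Step 2: a small shift gives domination.* Given the counts, the samples in each cell are uniform. By Fact 1, with probability at least $1-2(k+1)L^{-2}\to1$,
$$\sup_{I_j}|\Xi_n-\tilde H|\le\sqrt{n_j\log L}\,/\,n\qquad\text{for all }j.$$
On $E$ we have $n_j\le\frac32np_j$ and $u(1-u)\le4\tilde H(u)(1-\tilde H(u))$. Use (4) on the inner cells, and $|\Xi_n-\tilde H|\le\frac32p_0$ on the outer cells. For large $n$ this gives
$$\tfrac nN\Xi_n\ge\tilde H-\eta\sqrt{\tilde H(1-\tilde H)}-\omega,\qquad\eta=3\sqrt{h\log L/n},\quad\omega=2L^{3/4}/n.$$
Define $\Gamma(v)=(v-\eta\sqrt{v(1-v)}-\omega)_+$ for $v<1$, and $\Gamma(1)=1$. On $[0,1)$ this function is convex, nonnegative and zero at the origin, so it is nondecreasing. Thus $\Gamma$ is a CDF, and $H=\Gamma\circ\tilde H$ satisfies the first claim.

*Step 3: the shift is undetectable.* Note that $\eta^2=o(\omega)$. Both $\Gamma$ and the uniform law therefore have mass $O(\omega)$ outside $[2\omega,1-2\omega]$. Inside this interval, $|\Gamma'(v)-1|\le\eta/(2\sqrt{v(1-v)})$. Their squared Hellinger distance is
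$$O(\omega+\eta^2L)=O(L^{3/4}/n)=o(1/m),$$
so their $m$-fold products are within $o(1)$ in total variation. The map $\tilde H^{-1}$ sends these two laws to $H$ and $\tilde H$. Hence $|H^m\varphi-\tilde H^m\varphi|=o(1)$ uniformly. Together with Step 1, this proves the second claim. ∎

### B.2 Proof of Proposition 4.3

Let $t=\operatorname{med}_FU$. There is nothing to prove if $t=\infty$, and (1) excludes $t=-\infty$. Let $\varphi(u_1,\dots,u_m)$ be the probability that $U\le t$ on input $q(u_1),\dots,q(u_m)$. Then $\int\varphi\ge1/2$. With probability at least $1-2\epsilon_n$, the CDF $H$ of Lemma B.1 satisfies its first claim and $H^m\varphi\ge1/2-\epsilon_n$. Work on this event.

For $w\in\mathcal W_n$, let $W$ be the CDF with density $1+g=Nw_i$ on $((i-1)/N,i/N]$. Let $G$ be the image of the law $W\circ H$ under $q$. The CDF of the law with masses $w_i$ at $\xi_{(i)}$ equals $W(\frac nN\Xi_n(u))$ for $u<1$, which is at least $W(H(u))$. Since $q$ is nondecreasing, $F_w\preceq G$.

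Let $\tilde\varphi$ be $\varphi$ composed with $H^{-1}$ in each coordinate. Then
$$\textstyle\int\tilde\varphi=H^m\varphi\ge1/2-\epsilon_n,\qquad\mathbb P_G(U\le t)=W^m\tilde\varphi.$$
By (3), $m\int g^2\le(1-\varepsilon)z^2+o(1)$ and $m\int|g|^3=o(1)$. Lemma A.2 applies to arbitrary sequences of densities and tests, so its conclusion is uniform over them. For large $n$,
$$\mathbb P_G(U\le t)\ge\Phi(-\sqrt{1-\varepsilon}\,z)-o(1)>\delta.$$
Now (1) gives $T(F_w)\le T(G)\le t$ for every $w\in\mathcal W_n$. No error term depends on $F$, $T$ or $U$. ∎

### B.3 Proof of Theorem 4.1

*Validity.* With probability at least $1-\delta$, we have $\alpha(\Xi_n(u))-\alpha(u)\le r_n$ for all $u$. Since $F_n=\Xi_n\circ F$, this gives $F\preceq\mathbf A_{r_n}F_n$.

*The radius.* Represent $\xi_{(i)}=\Sigma_i/\Sigma_N$, where the $\Sigma_i$ are partial sums of standard exponentials. The law of the iterated logarithm gives $\max_{i\le n}|\sqrt{\Sigma_i}-\sqrt i|\le(1+o(1))\sqrt{(\log L)/2}$ almost surely. Also $\sqrt{\Sigma_N/n}-1=O_P(n^{-1/2})$. Therefore
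$$\max_{i\le n}\Big|\sqrt{i/n}-\sqrt{\xi_{(i)}}\Big|\le(1+o_P(1))\sqrt{\frac{\log L}{2n}}.$$
By reflection, the same bound holds for $|\sqrt{1-i/n}-\sqrt{1-\xi_{(i)}}|$. The shift of one index costs at most $n^{-1/2}$.

Fix a small $a>0$. The arcsine is $(1-2a)^{-1/2}$-Lipschitz on $[0,\sqrt{2a}]$, and $\alpha(1-u)=\pi/2-\alpha(u)$. The two bounds thus control $|\alpha(i/n)-\alpha(\xi_{(i)})|$ for $i/n\notin[a,1-a]$, up to that Lipschitz factor. For the other indices, Fact 1 gives $O_P(n^{-1/2})$. Letting $a\downarrow0$ yields
$$nr_n^2\le(1/2+o(1))\log L.\tag{5}$$

*The weights.* Write $r=r_n$. Then $\mathbf A_rF_n=F_w$, where $w_i=\gamma_r(i/n)-\gamma_r((i-1)/n)$ for $i\le n$ and $w_N=\sin^2r$. For $u\ge\sin^2r$,
$$\gamma_r(u)=\sin^2r+u\cos2r-\sqrt{u(1-u)}\,\sin2r,$$
and $\gamma_r=0$ below this point. In both ranges, $|\gamma_r'(u)-1|\le2r^2+r/\sqrt{u(1-u)}$. Jensen's and Minkowski's inequalities give
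$$\Big(\sum_{i=2}^{n-1}(nw_i-1)^2\Big)^{1/2}\le2r^2\sqrt n+r\sqrt{2nL},\qquad\sum_{i=2}^{n-1}|nw_i-1|^3=O(nr^6+n^{3/2}r^3).$$
By (5), the remaining values $nw_1,nw_n,nw_N$ are $O(\log L)$. Replacing $nw$ by $Nw$ changes either norm by at most one. Hence (3) holds for $\mathcal W_n=\{w\}$ with $\kappa_n=L\log L$. Proposition 4.3 gives (2) for every fixed $\varepsilon$ and all large $n$. ∎

### B.4 Proof of Theorem 4.2

Rounding a uniform variable up to the next $\xi_{(i)}$ shows that $F\preceq F_s$. The partial sums of $s^\uparrow$ are at most those of $s$, so $F_s\preceq F_{s^\uparrow}$. Since $s^\uparrow\in\mathcal W_n^*$ with probability at least $1-\delta$, the scheme is valid.

Represent $Ns_i=(1+\zeta_i)/(1+\bar\zeta)$, where the $1+\zeta_i$ are standard exponentials and $\bar\zeta$ is the average of the $\zeta_i$. Then
$$Ns^\uparrow-\mathbf 1=(\zeta^\uparrow-\bar\zeta\mathbf 1)/(1+\bar\zeta),\qquad\bar\zeta=O_P(N^{-1/2}).$$
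Lemma A.1 gives $c_n\sim L$ and $d_n=O(1)$. By Cauchy–Schwarz, $\|Nw-\mathbf 1\|_3^3\le\sqrt{c_nd_n}=o(L)$ on $\mathcal W_n^*$. Apply Proposition 4.3 with $\kappa_n=L$. ∎

### B.5 Proof of Proposition 4.4

Put $r=r_n$, $b=2r$ and $G=\mathbf A_bF$. By reflection, with probability at least $1-\delta>1/2$, we have $\alpha(u)-\alpha(\Xi_n(u))\le r$ for all $u$. On this event $\mathbf A_rF_n\preceq G$. It remains to show that $T(G)\le t=\operatorname{med}_FU$.

The laws $F$ and $G$ are the images under $q$ of the uniform law and its transform by $\mathbf A_b$. Their Hellinger affinity is therefore at least $\int_0^1\sqrt{\gamma_b'}$. Substituting $y=2\alpha(u)-b$ gives
$$\int_0^1\sqrt{\gamma_b'}=\int_b^{\pi/2}\sqrt{\sin^2y-\sin^2b}\,dy\ge\int_b^{\pi/2}\Big(\sin y-\frac{\sin^2b}{\sin y}\Big)dy.$$
The last integral equals $\cos b-\sin^2b\,\log\cot r$, which is at least $1-4r^2\log(2/r)$. The affinity of the $m$-fold products thus exceeds $\rho_\delta$.

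We have $\mathbb P_F(U\le t)\ge1/2$. If $\mathbb P_G(U\le t)\le\delta$, data processing would bound that affinity by $\rho_\delta$. Hence (1) applies. ∎

## Appendix C. Proofs of Results in Section 5

Use the grid with $\ell=L-\sqrt L$. Then $np_{\min}$ grows faster than every power of $L$.

Let $V$ be the $k$-dimensional space of mean-zero functions that are constant on cells. Every $\psi\in V$ satisfies $\|\psi\|_\infty\le\|\psi\|/\sqrt{p_{\min}}$. Let $\mathcal K\subset V$ be the cone of nondecreasing functions, and let $\mu$ be the standard Gaussian measure on $V$.

### C.1 The Width of the Monotone Cone

**Lemma C.1.** If $Z\sim\mu$, then $\sup\{\langle\psi,Z\rangle:\psi\in\mathcal K,\ \|\psi\|\le1\}\ge(1-o_P(1))\sqrt L$.

*Proof.* Let $B$ be a Brownian bridge. For a finite $S\subset(0,1)$, let $B_S$ interpolate $B$ linearly on $S\cup\{0,1\}$. Then $-B_S'$ is a standard Gaussian vector in the space of mean-zero step functions with jumps in $S$. Put
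$$\mathcal E(S)=\min\{\|f'\|:\ f(0)=f(1)=0,\ f\ge B\text{ on }S\}.$$
The minimizer is linear between consecutive points of $S\cup\{0,1\}$. The constraint says that $f'-B_S'$ lies in the polar of the nondecreasing cone. By Moreau's decomposition, $\mathcal E(S)$ is the norm of the projection of $-B_S'$ onto the nondecreasing cone. For $S_0=\{u_1,\dots,u_k\}$, it therefore has the law of the supremum in the lemma.

Let $K=\lfloor1/u_1\rfloor$ and $S_1=\{i/K:0<i<K\}\subset[u_1,u_k]$. Then $\mathcal E(S_1)^2$ has the law of $\|\zeta^\uparrow\|_2^2-K\bar\zeta^2$, with $\zeta$ standard normal in $\mathbb R^K$. Since $\log K\sim L$, Lemma A.1 gives $\mathcal E(S_1)=(1+o_P(1))\sqrt L$.

On an inner cell, $B-B_{S_0}$ is a bridge of length $p_j$. Its maximum exceeds $\sqrt{p_j\log L}$ with probability $L^{-2}$. Let $\varsigma(u)=\sqrt{u(1-u)}$ on $[u_1,u_k]$, extended linearly to vanish at $0$ and $1$. By (4) and a union bound, with probability tending to one,
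$$B\le B_{S_0}+\sqrt{2h\log L}\;\varsigma\qquad\text{on }[u_1,u_k].$$
On this event, adding $\sqrt{2h\log L}\,\varsigma$ to the minimizer for $S_0$ gives a feasible function for $S_1$. Since $\|\varsigma'\|^2\le2+L/2$, we obtain $\mathcal E(S_1)\le\mathcal E(S_0)+o(\sqrt L)$. ∎

### C.2 The Hard Instances

Write $\psi_j$ for the jump of $\psi\in V$ at $u_j$. Choose a finite set $\Psi\subset\mathcal K$ of unit vectors with all jumps positive, such that every unit vector of $\mathcal K$ is within $1/k$ of $\Psi$. Let $\mathcal C$ be the set of nonzero nonnegative combinations of $\Psi$.

Choose atoms $0=x_0<\dots<x_k=1$ whose gaps $\Delta_j=x_j-x_{j-1}$ decrease so quickly that $\psi_j/\Delta_j$ increases in $j$ for every $\psi\in\Psi$. This is possible because $\Psi$ is finite, and the property extends to $\mathcal C$.

For $\theta\in V$ with $\|\theta\|\le k^3$, let $P_\theta$ be the CDF with mass $\int_{I_j}(1+\theta/\sqrt n)$ at $x_j$. These masses are positive for large $n$, because $\|\theta\|_\infty/\sqrt n\to0$ uniformly.

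For $\psi\in\mathcal C$, let $v_\psi$ be the piecewise linear function whose value at $x_j$ is the value of $\psi$ on $I_j$. Extend it linearly outside $[0,1]$. It is convex and strictly increasing. Define
$$M_\psi(G)=\sqrt n\int v_\psi\,dG,\qquad\text{so that}\qquad M_\psi(P_\theta)=\langle\psi,\theta\rangle.$$

**Lemma C.2.** For each of the classes SRM and CE, and for large $n$, there are functionals $S_\psi$, $\psi\in\mathcal C$, with the following properties.

1. Some increasing bijection of $\mathbb R$ transforms $S_\psi$ into a member of the class.
2. For each $G$, the map $\psi\mapsto S_\psi(G)$ is additive and positively homogeneous.
3. $S_\psi\le M_\psi$ on $\mathscr D$, with equality at every $P_\theta$.

*Proof.* For CE, take $S_\psi=M_\psi$.

For SRM, split $[0,1]$ into intervals $J_1,\dots,J_k$ at the midpoints of the inner cells, so that $u_j\in J_j$. Let $\phi_\psi=\psi_j/\Delta_j$ on $J_j$, and let $R_\psi(y)=\int_0^y\phi_\psi$. Put
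$$S_\psi(G)=\sqrt n\int_0^1\phi_\psi\,(G^{-1}-P_0^{-1})\,du=\sqrt n\int_0^1\big[R_\psi(P_0(x))-R_\psi(G(x))\big]dx.$$
The first two properties hold because $\phi_\psi$ is positive, nondecreasing and linear in $\psi$.

On $(x_{j-1},x_j)$ we have $P_0=u_j$ and $R_\psi'(u_j)=v_\psi'$. By convexity, the last integrand is at most $v_\psi'(P_0-G)$. Integration by parts gives $S_\psi(G)\le M_\psi(G)$, with equality if $G(x)\in J_j$ on each such interval. For $G=P_\theta$, Cauchy–Schwarz gives
$$|P_\theta(x)-u_j|\le k^3\sqrt{u_j(1-u_j)/n}=o\big(h\,u_j(1-u_j)\big),$$
so this condition holds by (4). ∎

Increasing bijections preserve coverage and comparisons of medians. We may therefore treat $S_\psi$ as the risk measure, and we write $\hat U_\psi$ for the scheme's bound on it.

**Lemma C.3.** Fix $\varepsilon>0$ and let $n/L^2\le m\le n$. For large $n$ and every unit $\psi\in\mathcal C$, there is a tailored bound $U$ for $S_\psi$ with $m$ samples such that, uniformly in $\psi$ and $\theta$,
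$$\operatorname{med}_{P_\theta}U=\langle\psi,\theta\rangle+\big((1+\varepsilon)z+o(1)\big)\sqrt{n/m}.$$

*Proof.* Let $\bar v$ and $\hat\sigma$ be the sample mean and standard deviation of the values $v_\psi(X_i)$. Set
$$U=\sqrt n\,\Big(\bar v+(1+\varepsilon)z\max(\hat\sigma,1)/\sqrt m\Big).$$
Let $\sigma$ be the standard deviation of $v_\psi$ under an arbitrary $G\in\mathscr D$. If $\sigma\le z\sqrt\delta$, Chebyshev's inequality gives $\mathbb P_G(U<M_\psi(G))\le\delta$.

Suppose $\sigma>z\sqrt\delta$. On $[0,1]$ we have $v_\psi^2\le1/p_{\min}=o(m)$. Hence, uniformly over such $G$, the Berry–Esseen error for $\bar v$ tends to zero and $\hat\sigma/\sigma\to1$ in probability. The failure probability is at most $\Phi(-(1+\varepsilon)z)+o(1)<\delta$. Since $S_\psi\le M_\psi$, the bound is valid.

Under $P_\theta$ we have $\sigma=1+o(1)$, and the same two estimates give the median. ∎

Consequently, to bound the effective sample size by $(1+o(1))z^2n/\kappa$, for $\kappa=L$ or $\kappa=L\log L$, it suffices to prove the following. For every fixed small $\varepsilon>0$, all large $n$ and every scheme of the given type, some unit $\psi\in\mathcal C$ and some $\theta$ satisfy
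$$\mathbb P_{P_\theta}\Big(\hat U_\psi-\langle\psi,\theta\rangle\ge(1-3\varepsilon)\sqrt\kappa\Big)>\frac12.\tag{6}$$
Indeed, Lemma C.3 then shows that (2) fails at $m=\big\lceil\big(\frac{1+2\varepsilon}{1-3\varepsilon}\big)^2z^2n/\kappa\big\rceil$.

### C.3 Reduction to a Gaussian Problem

Draw $\theta$ uniformly from the ball of radius $k^3$ in $V$, and then draw $n$ samples from $P_\theta$. The *data* consist of these samples and the scheme's own randomness. Let $n_j$ count the samples at $x_j$, and let $Y\in V$ equal $\sqrt n\,(n_j/(np_j)-1)$ on $I_j$.

The log-likelihood ratio against $P_0$ is
$$n\int\Big(1+\frac Y{\sqrt n}\Big)\log\Big(1+\frac\theta{\sqrt n}\Big)=\langle Y,\theta\rangle-\frac{\|\theta\|^2}2+O\Big(\frac{k^9}{\sqrt{np_{\min}}}\Big),$$
uniformly for $\|Y\|,\|\theta\|\le k^3$. The remainder tends to zero.

We have $\mathbb P(\|\theta\|>k^3-2k)\le2/k$ and $\mathbb E\|Y-\theta\|^2\le2(k+1)$. Thus $\|Y\|\le k^3-k$ with probability tending to one. On that event, the law $\mathcal N(Y,I)$ gives the prior ball mass at least $1-1/k$, so the posterior is within $o(1)$ of $\mathcal N(Y,I)$ in total variation. Up to $o(1)$ in total variation, $Z=\theta-Y$ therefore has law $\mu$ and is independent of the data.

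Define the following functions of the data:
$$D_\psi=\hat U_\psi-\langle\psi,Y\rangle,\qquad C=\{y\in V:\langle\psi,y\rangle\le D_\psi\text{ for all }\psi\in\Psi\}.$$
Then
$$\hat U_\psi-\langle\psi,\theta\rangle=D_\psi-\langle\psi,Z\rangle.\tag{7}$$
Simultaneous coverage implies $\mathbb P(Z\in C)\ge1-\delta$, and hence $\mathbb E\mu(C)\ge1-\delta-o(1)$. Put $\beta=(1/2-\delta)/3$ and $\Omega=\{\mu(C)\ge\beta\}$. For large $n$,
$$\mathbb P(\Omega)\ge1-\delta-\beta-o(1)\ge1/2+\beta.\tag{8}$$
None of these error terms depends on the scheme.

### C.4 Proof of Theorem 5.1

Draw $Z'\sim\mu$ independently of everything else, and let $\psi'$ maximize $\langle\psi,Z'\rangle$ over $\Psi$. Since $\|Z'\|/k\to0$ in probability, Lemma C.1 gives $\langle\psi',Z'\rangle\ge(1-o_P(1))\sqrt L$.

On $\Omega$, the Gaussian isoperimetric inequality gives
$$\mathbb P\big(\operatorname{dist}(Z',C)>L^{1/4}\mid\text{data}\big)\le1-\Phi\big(\Phi^{-1}(\beta)+L^{1/4}\big)\to0.$$
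Because $\psi'$ is a unit vector in $\Psi$,
$$D_{\psi'}\ge\langle\psi',Z'\rangle-\operatorname{dist}(Z',C).$$
Also $\langle\psi',Z\rangle=O_P(1)$, since $\psi'$ is independent of $Z$. By (7) and (8), for large $n$ we have $\hat U_{\psi'}-\langle\psi',\theta\rangle\ge(1-\varepsilon)\sqrt L$ with probability greater than $1/2$.

Given $(\psi',\theta)$, the samples are i.i.d. from $P_\theta$. Some fixed pair $(\psi,\theta)$ therefore satisfies (6) with $\kappa=L$. ∎

### C.5 Proof of Theorem 5.2

*Part (a).* Now $\hat U_\psi=S_\psi(\hat G)$. By Lemma C.2, $D_\psi$ is additive and positively homogeneous in $\psi$.

Consider the standardized threshold functions
$$e_j=\frac{\mathbf 1_{(u_j,1]}-(1-u_j)}{\sqrt{u_j(1-u_j)}}\in\mathcal K,\qquad\langle e_i,e_j\rangle=e^{-|i-j|h/2}.$$
Choose $\tilde e_j\in\Psi$ within $1/k$ of $e_j$. On $\Omega$, each half-space defining $C$ has measure at least $\beta$, so $D_{\tilde e_j}\ge\Phi^{-1}(\beta)$ for every $j$.

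We claim that on $\Omega$, for large $n$, at most $\varepsilon k$ indices satisfy $D_{\tilde e_j}\le\tau$, where $\tau=(1-\varepsilon)\sqrt{2\log L}$. Suppose more do. List them in order and keep every $\lceil(\log L)/h\rceil$-th one. This leaves $M\ge\varepsilon L/\log L$ unit vectors whose pairwise inner products are at most $L^{-1/2}+2/k\le\rho$, where $\rho=2L^{-1/2}$. For independent standard normals $\zeta_0,\dots,\zeta_M$, Slepian's inequality gives
$$\mu(C)\le\mathbb P\Big(\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\max_{1\le i\le M}\zeta_i\le\tau\Big).$$
The maximum is at least $(1-o_P(1))\sqrt{2\log L}$, so the right side tends to zero, uniformly over the selected indices. This contradicts $\mu(C)\ge\beta$ and proves the claim.

Hence, on $\Omega$,
$$\sum_jD_{\tilde e_j}\ge\big((1-\varepsilon)^2-o(1)\big)\,k\sqrt{2\log L}.$$
On the other hand,
$$\Big\|\sum_j\tilde e_j\Big\|\le1+\Big(k\sum_{d\in\mathbb Z}e^{-|d|h/2}\Big)^{1/2}=(1+o(1))\sqrt{4k/h}.$$
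Let $\psi^*=\sum_j\tilde e_j/\|\sum_j\tilde e_j\|$, a deterministic unit vector in $\mathcal C$. Additivity and $kh\sim2L$ give, on $\Omega$,
$$D_{\psi^*}\ge\big((1-\varepsilon)^2-o(1)\big)\sqrt{\tfrac12kh\log L}=\big((1-\varepsilon)^2-o(1)\big)\sqrt{L\log L}.$$
Since $\langle\psi^*,Z\rangle=O_P(1)$, equations (7) and (8) and averaging over $\theta$ prove (6) with $\kappa=L\log L$.

*Part (b).* The vector $\psi^*$ was defined without reference to the atoms. Choose the gaps instead so that $\Delta_j\propto\psi^*_j$, and take $S_\psi=M_\psi$. The functions $v_\psi$ need not be convex now, but they remain increasing. The event $P_\theta\preceq\hat G$ therefore gives coverage for every $M_\psi$ at once.

Lemma C.3, Section C.3 and the argument for part (a) do not use convexity of $v_\psi$, so they apply unchanged. With these gaps $v_{\psi^*}$ is affine, and $M_{\psi^*}$ is an increasing affine function of the mean. Thus (2) fails for the mean at the stated sample size. ∎
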